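\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\1{\mathbf{1}}
\def\al{\alpha}
\def\be{\beta}
\def\de{\delta}
\def\ka{\varkappa}
\def\la{\lambda}
\def\ep{\varepsilon}
\def\De{\Delta}
\def\ph{\varphi}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Vst}{V^{\mathrm{st}}_\la}
\newcommand{\Loss}{\mathcal{L}}

\newtheorem{prop}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Time-dependent attacks in the mean-field game of botnet defense: sharp limits of the stationary theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kolokoltsov and Bensoussan solved their mean-field game of botnet defense for a constant attack and a large rate $\la$ of execution of decisions. We study how much of the herder's profit such stationary solutions can capture. The herder commits to a schedule of attacks, pays linearly for an uncapped effort, earns the infected fraction, and gets his preferred equilibrium of the owners, pure or mixed. If protection does not change the recovery rate, then as $\la\to\infty$ no schedule earns more than twice the best stationary profit, and the constant $2$ is optimal. In an explicit range of parameters with equal recovery rates, periodic bursts are asymptotically optimal, and the optimal profit approaches its limit at the rate $(\log\la/\la)^{2/3}$, with a constant that we compute. If protection speeds up recovery, however slightly, no constant factor suffices: for suitable parameters no stationary solution is profitable, while a periodic one keeps almost the whole network infected at almost no cost.
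\end{abstract}

{\bf Mathematics Subject Classification (2020)}: 91A16, 91A65, 49N80, 92D30

\section{Introduction}

The herder of a botnet draws his income from computers that he has infected, and their owners buy protection when the risk justifies its price. Kolokoltsov and Bensoussan \cite{KB} turned this conflict into a mean-field game (MFG) with four states. In their dynamic model the herder's effort is a function of time. Their results concern a constant effort: they classify the stationary solutions, up to errors of order $\la^{-1}$, when the owners execute their decisions at a large rate $\la$. They close by asking how stationary and dynamic solutions are related.

Here we take up this question from the herder's side. He commits to a schedule, and the owners respond with an equilibrium. His income is the infected fraction, his cost is linear in the effort, and the effort is not capped. Let $V_\la$ be the supremum of his long-run profit over all schedules and equilibria, and let $\Vst$ be the supremum over stationary solutions, mixed ones included. We prove the following.
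\begin{itemize}
\item If the two recovery rates are equal, then $\limsup V_\la\le 2\liminf\Vst$ as $\la\to\infty$, whatever the contagion rates. The constant $2$ cannot be lowered (Theorem \ref{th1}).
\item If, in addition, protection reduces the contagion rate by less than an explicit threshold, then $\lim V_\la$ is the maximum of an explicit function of one variable. With equal recovery rates and in an explicit range of parameters, the limit strictly exceeds what stationary solutions can achieve, and $V_\la$ falls short of it by $(C+o(1))(\log\la/\la)^{2/3}$, with $C$ explicit (Theorem \ref{th2}). There the accuracy $O(\la^{-1})$ of \cite{KB} does not extend to the dynamic problem.
\item If protection raises the recovery rate by a factor $1+\de$ with $0<\de<1/4$, there is an open set of parameters for which $\Vst=0$ and $V_\la>1-4\de$ for large $\la$ (Theorem \ref{th3}). No profit can exceed $1$.
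\end{itemize}

The mechanism is as follows. A constant attack is either weak enough for the owners to stay unprotected, or it has to overcome their protection all the time. A schedule can combine the two regimes. It keeps a weak attack on unprotected computers and adds short announced bursts, for which the owners switch protection on only briefly. Rare bursts make the owners' cost of an infection fluctuate, which is wasteful for the herder. Frequent bursts make them spend more time protected. The balance gives the exponent $2/3$.

Mean-field games originate in \cite{LL,HMC}; for finite state spaces see \cite{GMS,CD}. The model of \cite{KB}, which builds on \cite{BKH}, is now a standard test case \cite{CD,CL}. Kolokoltsov and Malafeyev \cite{KM} and Katsikas and Kolokoltsov \cite{KK} extended it to more states and, for weak interaction, constructed time-dependent solutions near stationary ones. Neumann \cite{Ne} studied myopic adjustment towards stationary solutions of finite-state games. In these papers on long-time behavior the external pressure on the agents is constant. Games with a leading player are treated in general in \cite{BCY}. We know of no earlier comparison of stationary and time-dependent attacks in this model.

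The closest idea is that of Eeckhout, Persico and Todd \cite{EPT}, who showed that intermittent crackdowns can be a better use of a policing budget than uniform enforcement. Periodic and random inspections of a forward-looking agent are compared in \cite{BK}. The competition between the amplitude of a sawtooth and a fixed cost per tooth is familiar from inventory theory and from M\"uller's work on microstructure \cite{Mu}. In our model no such fixed cost is postulated: it arises, with its logarithm, from the owners' HJB equation.

We proceed as follows. Section \ref{secmodel} sets up the problem. Section \ref{secHJB} derives constraints on all time-dependent solutions. Sections \ref{secfixed} and \ref{secper} treat stationary and periodic solutions, and Section \ref{secloss} bounds from below the loss due to finite $\la$. These ingredients are combined in Section \ref{secmain}. The last section lists what remains open.

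\section{The model}
\label{secmodel}

A computer is defended ($D$) or unprotected ($U$), and infected ($I$) or susceptible ($S$). We choose units so that the parameters $q^U_{rec}$ and $k_I$ of \cite{KB} equal $1$, and abbreviate the others:
\[
v=v_H,\quad k=k_H,\quad \ka=k_D,\quad \de=q^D_{rec}-1,
\]
\[
a=q^D_{inf},\quad A=q^U_{inf},\quad b=\be_{UD},\quad B=\be_{UU}.
\]
Thus $v$ is the herder's effort, $k$ its price, and $\ka$ the price of protection. We always assume
\begin{equation}
\label{standing}
0<a<A,\quad 0\le b\le B,\quad 0\le\be_{DD}\le\be_{DU},\quad \de\ge0,\quad 0<\ka<1,\quad k>0.
\end{equation}
Up to boundary cases, these are the standing assumptions of \cite{KB}. Defended and unprotected computers are infected at the rates
\begin{equation}
\label{rates}
\al=av+bx_{UI}+\be_{DD}x_{DI},\qquad \be=Av+Bx_{UI}+\be_{DU}x_{DI}\ge\al .
\end{equation}
An owner in state $i$ switches her protection at the rate $\la u_i$, so the distribution $x$ obeys
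\begin{equation}
\label{kin}
\begin{aligned}
\dot x_{DI}&=\al x_{DS}-(1+\de)x_{DI}+\la(u_{UI}x_{UI}-u_{DI}x_{DI}),\\
\dot x_{DS}&=-\al x_{DS}+(1+\de)x_{DI}+\la(u_{US}x_{US}-u_{DS}x_{DS}),\\
\dot x_{UI}&=\be x_{US}-x_{UI}-\la(u_{UI}x_{UI}-u_{DI}x_{DI}),\\
\dot x_{US}&=-\be x_{US}+x_{UI}-\la(u_{US}x_{US}-u_{DS}x_{DS}).
\end{aligned}
\end{equation}
We write $y=x_{DI}+x_{UI}$ and $s=1-y$. An owner pays $1$ per unit time while infected and $\ka$ while defended. For her value function $g$ put
\[
\De_D=g(DI)-g(DS),\qquad \De_U=g(UI)-g(US),
\]
\[
\ph=g(UI)-g(DI),\qquad \psi=g(US)-g(DS),\qquad w=\De_D-\De_U=\psi-\ph .
\]
With $z^\pm=\max(\pm z,0)$, the HJB equation is
\begin{equation}
\label{hjb}
\begin{aligned}
-\dot g(DI)&=-\la\ph^--(1+\de)\De_D+1+\ka, & -\dot g(DS)&=-\la\psi^-+\al\De_D+\ka,\\
-\dot g(UI)&=-\la\ph^+-\De_U+1, & -\dot g(US)&=-\la\psi^++\be\De_U .
\end{aligned}
\end{equation}
A control is optimal if $(u_{UI},u_{DI})$ equals $(1,0)$ when $\ph>0$ and $(0,1)$ when $\ph<0$, and $(u_{US},u_{DS})$ depends on $\psi$ in the same way. At a tie we allow any values in $[0,1]$.

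A {\it solution} is a quadruple $(v,u,x,g)$ on $[0,\infty)$ such that $v\ge0$ is measurable and locally bounded, $u$ is measurable and optimal, \eqref{rates}--\eqref{hjb} hold almost everywhere for locally Lipschitz $x,g$, and the differences $g(i)-g(j)$ are bounded. The initial distribution is arbitrary. By the usual verification argument, an owner who deviates gains at most a constant independent of the horizon. A solution is {\it stationary}, or {\it periodic}, if $v,u,x$ and the differences of $g$ are constant, or periodic. The pure stationary solutions are those studied in \cite{KB}.

We take the herder's income $f_H(x)$ of \cite{KB} to be $y$, so that his profit is
\[
\Pi=\limsup_{T\to\infty}\frac1T\int_0^T(y-kv)\,dt .
\]
Let $V_\la$ and $\Vst$ be the suprema of $\Pi$ over all solutions and over the stationary ones. Since $v=0$, $x_{US}=1$ gives a stationary solution, $0\le\Vst\le V_\la\le1$.

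The answers will be expressed through $h(y)=y/(1-y)$ and the functions
\[
v_U(y)=\frac{h(y)-By}{A},\qquad v_\ka(y)=\frac1a\Big(\frac{y-\ka}{1-y}-by\Big),
\]
\[
v_0(y)=\frac{1}{A-a}\Big(\frac{\ka}{1-y}-(B-b)y\Big),
\]
\begin{equation}
\label{defr}
r(y)=a\big(v_\ka(y)-v_0(y)\big)=A\big(v_U(y)-v_0(y)\big).
\end{equation}
The effort $v_U(y)$ sustains the level $y$ in an unprotected network. For $\la=\infty$, the effort $v_0(y)$ is the largest that susceptible owners tolerate at this level without buying protection. When it does not suffice, that is, when $r(y)>0$, bursts will raise the average effort to $v_\ka(y)$. Finally, put
\begin{equation}
\label{defstar}
c=\frac ka,\quad M=1+cb,\quad s_*=\sqrt{\frac{c(1-\ka)}{M}},\quad y_*=1-s_*,\quad V_*=M+c-2Ms_*,
\end{equation}
\[
\rho=\frac{a}{A-a},\qquad \ep=\Big(\frac{\log\la}{\la}\Big)^{1/3}.
\]
The function $y-kv_\ka(y)$ attains its maximum $V_*$ over $y<1$ at $y_*$. Taking $y=0$ shows that $V_*\ge c\ka>0$. All asymptotic notation refers to $\la\to\infty$.

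\section{Analysis of the time-dependent HJB equation}
\label{secHJB}

Subtracting the equations in \eqref{hjb} gives
\begin{equation}
\label{phipsi}
\dot\ph=\la\ph+\ka-(1+\de)\De_D+\De_U,\qquad \dot\psi=\la\psi+\ka-\be\De_U+\al\De_D .
\end{equation}
Combining \eqref{kin} and \eqref{hjb} gives the balance of costs
\begin{equation}
\label{balance}
\frac{d}{dt}\sum_i x_ig(i)=-y-\ka(x_{DI}+x_{DS}).
\end{equation}
In the rest of this section $\de=0$. Put
\[
\Phi=\ph+\ka/\la,\qquad \Psi=\psi+\ka/\la=\Phi+w,\qquad e=\ka-\la\ph^-+\la\psi^- .
\]

\begin{prop}
\label{proppoint}
Let $\de=0$. Every solution satisfies $0\le\De_U\le\De_D\le1$, $\Phi\ge0$, $e\ge0$ and
\begin{align}
\dot w&=(\la+1+\al)w-(\be-\al)\De_U,\qquad \dot\Phi=\la\Phi-w,\label{eqw}\\
\dot\Psi&=\la\Psi-(\be-\al)\De_D+\be w\le(\la+\al)\Psi,\label{eqPsi}\\
\dot\De_D&=(1+\al)\De_D-(1-\ka+e)\ge-1 .\label{eqDe}
\end{align}
\end{prop}

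\begin{proof}
The equalities follow from \eqref{hjb} and \eqref{phipsi}. Write $\psi^+-\ph^+=\theta w$ with $\theta(t)\in[0,1]$. Then $\ph^--\psi^-=(1-\theta)w$, and
\[
\dot\De_U=-\la\theta w+(1+\be)\De_U-1,\qquad \dot\De_D=\la(1-\theta)w+(1+\al)\De_D-1 .
\]
If $f=\min(\De_U,\De_D)$ is negative at some time, then $\dot f\le f-1$ from that time on, which contradicts boundedness. Likewise $f=\max(\De_U,\De_D)$ cannot exceed $1$, since then $\dot f\ge f-1$. The same argument applied to \eqref{eqw} gives $w\ge0$ and then $\Phi\ge0$. Hence $\la\ph^-\le\ka$ and $e\ge0$. The displayed equation for $\De_D$ gives $\dot\De_D\ge-1$. Finally, $\dot\Psi=\la\Psi-(\be-\al)\De_U+\al w$ and $w\le\Psi$.
\end{proof}

Consider a solution with $\Pi>0$. After discarding an initial time interval we have $0<y<1$. Choose $T_n\to\infty$ such that the upper limit defining $\Pi$ is attained along $T_n+1$. Since
\[
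\int_0^{T_n}(y-kv)\,dt\ge\int_0^{T_n+1}(y-kv)\,dt-1+k\int_{T_n}^{T_n+1}v\,dt,
\]
it is also attained along $T_n$, and $\int_{T_n}^{T_n+1}v\,dt=o(T_n)$ as $n\to\infty$. Let $\av f$ be the limit of $T_n^{-1}\int_0^{T_n}f\,dt$ along a fixed free ultrafilter. For periodic $f$ this is the mean over a period. Then $\Pi=\av y-k\av v$, so $\av v\le1/k$ and $\av\al\le\av\be=O(1)$. The derivative of a bounded function has mean zero. The constants below do not depend on the solution.

\begin{prop}
\label{propav}
Let $\de=0$. Every solution with $\Pi>0$ satisfies
\begin{gather}
\av w+\av\Psi+\la\av\Phi+\av{x_{DI}}=O(\la^{-1}),\label{small}\\
\av s=\av{\De_D}+\ka\av{x_{DS}}+O(\la^{-1}),\qquad 1+\av\al=\av{\frac{1-\ka+e}{\De_D}},\label{two}\\
\av{1/s}\le1+\av\be,\qquad b\av{x_{DS}}+B\av{x_{US}}\le1+O(\la^{-1}).\label{phys}
\end{gather}
Moreover,
\begin{equation}
\label{loss}
\Pi=V_*-M\Loss-c\av{e/\De_D}+O(\la^{-1}),\qquad \Loss:=\av{\frac{(\De_D-s_*)^2}{\De_D}+\ka x_{DS}} .
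\end{equation}
\end{prop}

\begin{proof}
Averaging \eqref{eqw} gives $\av w\le\av\be/\la$ and $\la\av\Phi=\av w$. In particular $\av{\1_{\ph\ge0}}\le\la\av\Phi/\ka=O(\la^{-1})$. Let $j=\al x_{DS}+\be x_{US}$, so that $\dot y=j-y$. As $\log y\le0$, we have $\av{j/y}\le1$. The ratio $z=x_{DI}/y$ satisfies
\[
\dot z\le j/y-\la z+\la\1_{\ph\ge0},
\]
so $\av z=O(\la^{-1})$. This proves \eqref{small}. The inequality $j/y\ge(1-z)(bx_{DS}+Bx_{US})$ gives the second part of \eqref{phys}. The first part follows from $\dot s/s\ge1/s-1-\be$ and $\log s\le0$.

Consider the bounded function
\[
R=g(UI)-\sum_ix_ig(i)=s\De_D-sw+x_{DS}\psi+x_{DI}\ph .
\]
By \eqref{hjb} and \eqref{balance}, $\dot R=\De_D-s+\ka x_{DS}+(\la\ph^++\ka x_{DI}-w)$. Since $\ph^+\le\Phi$, estimate \eqref{small} yields
\begin{equation}
\label{eqR}
\av{|R-s\De_D|}+\av{|\dot R-\De_D+s-\ka x_{DS}|}=O(\la^{-1}).
\end{equation}
This implies the first part of \eqref{two}. By \eqref{eqDe},
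\[
\De_D(t)\ge(1-\ka)\exp\Big(-\int_t^{t+1}(1+\al)\Big).
\]
Hence $\log\De_D(T_n)=o(T_n)$, and averaging $\dot\De_D/\De_D$ gives the second part.

Finally, $\av\al=a\av v+b\av y+O(\la^{-1})$, so $\Pi=M\av y-c\av\al+O(\la^{-1})$. Substituting \eqref{two} and using $c(1-\ka)=Ms_*^2$ gives \eqref{loss}.
\end{proof}

\section{Analysis of the fixed points}
\label{secfixed}

We need two ways of producing profitable stationary solutions, and two examples in which they earn little. Put $E(y)=\max(0,v_U(y))$. This function is nondecreasing, because $v_U$ is convex and vanishes at $0$. Call $y\in[0,1)$ {\it tolerated} if
\begin{equation}
\label{tol}
(A-a)E(y)+(B-b)y\le\ka\big(1+AE(y)+By\big).
\end{equation}

\begin{prop}
\label{propstat}
Let $\de=0$, $y\in[0,1)$ and $v\ge0$.

(1) If $y$ is tolerated, then $\liminf\Vst\ge y-kE(y)$.

(2) If $av+by\ge h(y)$, then $\liminf\Vst\ge y-kv$.
\end{prop}

\begin{proof}
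We may assume $y>0$. For constant $\al\le\be$ put
\[
\ka_\la=\frac{(\be-\al)(\la+1)}{(\be+1)(\al+\la+1)}\le\frac{\be-\al}{\be+1}.
\]
We use cases (i) and (iii) of \cite[Section 3]{KB}. If $\ka\ge\ka_\la$, the stationary HJB equation has a solution with $\ph\le0$ and $\la\psi=\ka_\la-\ka$. If
\[
\frac{\be-\al}{(\be+\la+1)(\al+1)}\le\ka\le\ka_\la,
\]
it has a solution with $\ph\le0\le\psi$. Let $u^\pi$ be the control $u_{DI}=1$, $u_{UI}=0$, $u_{US}=\pi$, $u_{DS}=1-\pi$. For bounded rates and large $\la$, it is therefore optimal whenever $\pi$ equals the projection of $\pi+\ka_\la-\ka$ onto $[0,1]$.

Let $v\ge0$ and $y_0\in(0,1)$ satisfy one of the conditions
\begin{itemize}
\item[(a)] $av+by_0>h(y_0)$;
\item[(b)] $Av+By_0>h(y_0)$ and $(A-a)v+(B-b)y_0<\ka(1+Av+By_0)$.
\end{itemize}
We claim that for large $\la$ there is a stationary solution with effort $v$ and infected fraction at least $y_0$. Let $C=av+b+\be_{DD}$. Given $(z,d,\pi)\in[y_0,1]\times[0,C/\la]\times[0,1]$, compute $\al,\be$ from $x_{DI}=d$, $x_{UI}=z-d$. The Markov chain with these rates and the control $u^\pi$ has one closed class, so its stationary law $x'$ is unique and continuous in $(z,d,\pi)$. It satisfies $x'_{DI}\le C/\la$ and $\al\le h(y')\le\be$, with $h(y')=\be$ if $\pi=0$. By Brouwer's theorem the map
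\[
(z,d,\pi)\mapsto\big(\max(y',y_0),\ x'_{DI},\ \mathrm{proj}_{[0,1]}(\pi+\ka_\la-\ka)\big)
\]
has a fixed point. Suppose that $y'<y_0$ there, so that $z=y_0$. Under (a), $h(y')\ge\al>h(y_0)$ for large $\la$. Under (b), $\ka_\la<\ka$, so $\pi=0$ and $h(y')=\be>h(y_0)$. Both conclusions are impossible. Hence $z=y'\ge y_0$, and $x'$ gives the required solution.

For (2), apply (a) with $y_0=y$ and a slightly larger $v$. For (1) with $v_U(y)<0$, apply (b) with $v=0$ and $y_0$ slightly smaller than $y$. For (1) with $v_U(y)\ge0$, the effort $v_U(y)$, the control $u^0$ and the distribution $x_{UI}=y$, $x_{US}=1-y$ give a stationary solution for every $\la$.
\end{proof}

In the two examples we use the following consequences of \eqref{kin}. In any stationary solution,
\begin{equation}
\label{flux}
y+\de x_{DI}=\al x_{DS}+\be x_{US}\le\be(1-y),\qquad x_{US}\le1/\la\ \text{ if }\psi>0 .
\end{equation}

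\begin{prop}
\label{propnocont}
Let $\de=0$, $A=1$, $c<1$, and let all four contagion rates vanish. Then
\[
\limsup\Vst\le\max\Big(\frac{\ka}{1-a},\ (1-\sqrt c)^2\Big).
\]
\end{prop}

\begin{proof}
Consider a stationary solution with $\Pi>0$, so that $v\le1/k$. If $\psi>0$, then \eqref{flux} gives
\[
\Pi\le\frac{\al}{1+\al}-c\al+O(\la^{-1})\le(1-\sqrt c)^2+O(\la^{-1}).
\]
If $\psi\le0$, then $\ph\le0$ and $\De_U=1/(1+\be)$. By \eqref{phipsi} and \eqref{small}, $(\be-\al)\De_U\le\ka+O(\la^{-1})$. As $\al=a\be$, we obtain $y\le\be/(1+\be)\le\ka/(1-a)+O(\la^{-1})$.
\end{proof}

For $0<\de<1/4$ consider the parameters
\begin{equation}
\label{example}
A=k=1,\quad a=\frac{\de^2}2,\quad \ka=\de^2,\quad \be_{DD}=\be_{DU}=0,\quad b=B=\frac1\de-\frac{\de(1+\de^2)}{1-\de}.
\end{equation}
Put $G(t)=(t-1)(1-B/t)$, so that $G(1/(1-y))=h(y)-By$. Both $G(t)$ and $G(t)/t$ increase for $t\ge B$, and $B>1$. We have $G(1/\de)=\de(1+\de^2)$. At $t=1/\de-\de$ we have $t>2$ and $t-B>\de^2$. Hence
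\begin{equation}
\label{Gineq}
(1-a)G(1/\de)>\de,\qquad G(1/\de-\de)>a .
\end{equation}

\begin{prop}
\label{propzero}
For all parameters satisfying \eqref{standing} in some neighborhood of \eqref{example}, and all large $\la$, we have $\Vst=0$.
\end{prop}

\begin{proof}
Otherwise there is a sequence of stationary solutions with $y>kv$, along which $\la\to\infty$ and the parameters tend to \eqref{example}. The rates $\al,\be$ are bounded. Passing to a subsequence, we may assume that $\ph>0$ throughout or $\ph\le0$ throughout.

Let $\ph>0$. Then $x_{UI}\le\be/\la$, so $\be\le(A/k+\be_{DU})y+B\be/\la$, that is, $\be\le(1+o(1))y$. By \eqref{flux},
\[
(1+\de)y\le\be+\de x_{UI}\le(1+o(1))y,
\]
which is impossible.

Let $\ph\le0$. By \eqref{hjb} and \eqref{balance}, $1-\De_U$ is the owners' average cost, so $\De_U$ is bounded. By \eqref{phipsi}, $(\la+1+\de+\al)w=(\be-\al-\de)\De_U$, so $w\to0$. Pass to a subsequence along which $v,y,\al,\be$ converge and $\De_U,\De_D\to\De$, and keep the same letters for the limits. From \eqref{phipsi} and the equations for $g(UI)$ and $g(US)$,
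\[
\de\De\le\ka,\qquad (1+\be)\De=1+\big((\be-\al)\De-\ka\big)^+ .
\]
In particular $0<\De\le\de$. Also $v\le1$, $\al\le av+By$, $\be\le v+By$ and $\be-\al=(1-a)v$.

Suppose that $(\be-\al)\De>\ka$. Then eventually $\psi>0$, so $h(y)\le\al$ by \eqref{flux}. Moreover $1+\al=(1-\ka)/\De\ge1/\de-\de$. Therefore $av\ge G(1+\al)>a$ by \eqref{Gineq}, contradicting $v\le1$.

Suppose that $(\be-\al)\De\le\ka$. Then $t=1+\be=1/\De\ge1/\de$ and $(1-a)v\le\ka t$. Since $h(y)\le\be$, we have $v\ge G(t)$. Thus $(1-a)G(t)/t\le\de^2$, contradicting \eqref{Gineq}.
\end{proof}

\section{Analysis of the periodic solutions}
\label{secper}

We now construct exact solutions with bursts, for any $\de\ge0$. The method is to prescribe the switching function $\psi$ and to solve for the attack.

\begin{prop}
\label{propper}
Let $\hat y\in(0,1)$ and $\hat s=1-\hat y$ satisfy
\[
\de\hat s<\ka,\qquad v_0(\hat y)>0,\qquad r:=r(\hat y)>0,
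\]
and let $p>0$. For large $\la$ there is a solution of period $P=p\ep$ with $y\to\hat y$ uniformly and $\av v\to v_\ka(\hat y)$. Its control is pure, and is the only optimal one except at two instants in each period. If $\de=0$, then also $\De_D\to\hat s$ uniformly, and
\begin{equation}
\label{fine}
\av e=O(\la^{-1}),\qquad \av{x_{DS}}\sim\frac{2\hat s}{3p}\,\ep^2,\qquad \av{(\De_D-\hat s)^2}\sim\frac{r^2\hat s^2p^2}{12}\,\ep^2 .
\end{equation}
\end{prop}

\begin{proof}
In this proof $\av\cdot$ is the mean over a period, $v_0=v_0(\hat y)$, and
\[
\hat\al=\frac{1-\ka}{\hat s}-1=av_0+b\hat y+r .
\]
We use the following fact twice. If a $P$-periodic function solves $\pm\dot f=j-\omega f$ with $\omega\ge1$ and $\av\omega+\av{|j|}=O(1)$, then
\begin{equation}
\label{averaging}
f=\av j/\av\omega+O(\ep)\quad\text{uniformly}.
\end{equation}
Indeed, $\av{\omega f}=\av j$, so $f$ takes the value $\av j/\av\omega$, and its oscillation is at most $P(\av{|j|}+\av\omega\max|f|)$.

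{\it Step 1: the switching function.} Put
\[
\tau=\la^{-1}\log(\la P\log\la)\sim\tfrac23\ep^3,\qquad \tau'=\tau+1/\la .
\]
For a parameter $m$ define the $P$-periodic Lipschitz function
\[
\psi(t)=\begin{cases}
m\,(e^{\la t}-1)/(e^{\la\tau}-1),&0\le t\le\tau,\\
m\la(\tau'-t),&\tau\le t\le\tau',\\
-\la^{-2}(t-\tau')(P-t),&\tau'\le t\le P,
\end{cases}
\]
and set $F=\ka+\la\psi-\dot\psi$. Then
\[
F=\begin{cases}
\ka-\la m/(e^{\la\tau}-1)&\text{on }(0,\tau),\\
\ka+\la m\big(1+\la(\tau'-t)\big)&\text{on }(\tau,\tau'),\\
\ka+O(\la^{-1}),\ \text{independently of }m,&\text{on }(\tau',P).
\end{cases}
\]
The interval $(\tau,\tau')$ is the burst, and the integral of $F-\ka$ over it is $3m/2$. If $0<m=O(\ep)$, then $F=\ka+O(1/\log\la)$ outside the burst, and
\[
\max|\psi|=O(\ep),\qquad \av{|\psi|}+\max\la\psi^-=O(\la^{-1}).
\]
We fix the control $u_{DI}=1$, $u_{UI}=0$, $u_{US}=1-u_{DS}=\1_{(0,\tau')}$.

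{\it Step 2: the attack.} Let $\mathcal K$ be the closed convex set of continuous $P$-periodic triples $(x,\De_U,\De_D)$, with $x(t)$ a probability vector, such that
\[
|x_{UI}-\hat y|+x_{DI}\le\ep^{1/3},\qquad |\De_U-\hat s|\le\ep^{2/3},\qquad |\De_D-\hat s|\le\ep^{2/3}.
\]
All estimates below are uniform on $\mathcal K$. Given such a triple and $m$, define $v$, and with it $\al,\be$ by \eqref{rates}, through
\begin{equation}
\label{defv}
\be\De_U-\al\De_D=F .
\end{equation}
This equation is linear in $v$, with coefficient $A\De_U-a\De_D=(A-a)\hat s+o(1)$. Thus $v$ is affine in $m$. For $m=0$ we have $v=v_0+o(1)$ uniformly, and the derivative of $\int_0^P\al\,dt$ in $m$ is $3\rho/(2\hat s)+o(1)$. Hence exactly one $m$ gives $\av\al=\hat\al$. It depends continuously on the triple and satisfies
\[
m\sim\frac{2r\hat s}{3\rho}\,P .
\]
We choose this $m$. Then $v=v_0+o(1)$ outside the burst and $v\ge v_0-o(1)$ inside it. In particular $v>0$ and $\av\be=O(1)$.

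{\it Step 3: a map of $\mathcal K$ into itself.} Let $\ph$ be the periodic solution of the first equation in \eqref{phipsi}. Then $\la\ph=\de\hat s-\ka+o(1)<0$. Let $\Gamma$ be the periodic solution of
\begin{equation}
\label{eqGamma}
-\dot\Gamma=1-\ka+\la\psi^-+\psi+\al\ph-(1+\al)\Gamma .
\end{equation}
By \eqref{averaging}, $\Gamma=\hat s+O(\ep)$. So $\tilde\De_U=\Gamma-\psi$ and $\tilde\De_D=\Gamma-\ph$ both equal $\hat s+O(\ep)$.

Let $\tilde x$ be the periodic probability solution of the linear system \eqref{kin} with the rates and the control just defined. It exists and is unique, because the transition matrix over a period is strictly positive. From $\dot{\tilde x}_{DI}\le\al-\la\tilde x_{DI}$ we get $\tilde x_{DI}=O(\ep)$. On $(0,\tau')$ we have $\dot{\tilde x}_{US}\le1-\la\tilde x_{US}$, and on $(\tau',P)$ we have $\dot{\tilde x}_{DS}\le1+\de-\la\tilde x_{DS}$. Therefore
\begin{equation}
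\label{layers}
\int_0^{\tau'}\tilde x_{US}\,dt+\int_{\tau'}^P\tilde x_{DS}\,dt=O(\la^{-1}),\qquad \max_{[\tau,\tau']}\tilde x_{US}\le e^{-\la\tau}+\frac1\la=O(\ep^2).
\end{equation}
The susceptible fraction $\tilde s$ solves
\[
\dot{\tilde s}=1+\de\tilde x_{DI}+\xi-(1+\al+\ka/\hat s)\tilde s,\qquad \xi=\ka\tilde s/\hat s-(\be-\al)\tilde x_{US}.
\]
On $(\tau',P)$, equation \eqref{defv} gives $\be-\al=\ka/\hat s+O(\ep^{2/3})$, so $\xi=O(\ep^{2/3}+\tilde x_{DS})$. On $(0,\tau)$, $\xi=O(1)$. During the burst, $\xi=O(1+\ep^2\be)$. With \eqref{layers} this gives $\av{|\xi|}=O(\ep^{2/3})$. Since $1+\hat\al+\ka/\hat s=1/\hat s$, \eqref{averaging} yields $\tilde s=\hat s+O(\ep^{2/3})$.

Thus $(\tilde x,\tilde\De_U,\tilde\De_D)\in\mathcal K$ for large $\la$. For fixed $\la$ this map is continuous and its values are uniformly Lipschitz. By Schauder's theorem it has a fixed point.

{\it Step 4: verification.} At the fixed point, obtain $g(DS)$ by integrating its equation in \eqref{hjb}, and set
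\[
g(US)=g(DS)+\psi,\qquad g(UI)=g(DS)+\Gamma,\qquad g(DI)=g(UI)-\ph .
\]
Equation \eqref{defv} is the second equation in \eqref{phipsi}. Since $\ph<0$, \eqref{eqGamma} is the difference of the equations for $g(UI)$ and $g(DS)$. Together with the equation for $\ph$, this gives all of \eqref{hjb}. The control agrees with the signs of $\ph$ and $\psi$, and $\psi$ vanishes only at $0$ and $\tau'$ in each period. So we have a solution, with $y\to\hat y$ and $a\av v\to\hat\al-b\hat y=av_\ka(\hat y)$.

{\it Step 5: the case $\de=0$.} Here $e=\la\Phi+\la\psi^-$, and $\la\Phi$ is a weighted average of values of $w=\psi-\ph$ by \eqref{eqw}. Hence $\max e=O(\ep)$ and $\av e=O(\la^{-1})$. By \eqref{layers},
\[
\int_0^Px_{DS}\,dt=(\hat s+o(1))\tau+O(\la^{-1})\sim\tfrac23\hat s\ep^3 .
\]
Averaging $\dot\De_D/\De_D$ in \eqref{eqDe} gives $\av{1/\De_D}=1/\hat s+O(\la^{-1})$. As $\De_D-\hat s=O(\ep)$, it follows that $\av{\De_D-\hat s}=O(\ep^2)$. Between consecutive bursts, \eqref{eqDe} gives $\dot\De_D=-r\hat s+o(1)$ uniformly. So, outside the bursts and up to $o(\ep)$, the function $\De_D-\hat s$ is a centered sawtooth of height $r\hat sP$. This proves \eqref{fine}.
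\end{proof}

\section{Analysis of the loss}
\label{secloss}

In this section we show that no schedule, periodic or not, has an asymptotically smaller loss $\Loss$ than the best of these sawtooth solutions. We assume
\begin{equation}
\label{burst}
\de=0,\qquad s_*<1,\qquad v_0(y_*)>0,\qquad r_*:=r(y_*)>0,
\end{equation}
and write $\De=\De_D$ and $H=\la\Psi/\ka$. Thus $H>1$ exactly when $\psi>0$.

\begin{prop}
\label{propdrift}
Under \eqref{burst}, consider a sequence of solutions with $\la\to\infty$, $\Pi>0$ and $\Loss\to0$. Then $\av{|\De-s_*|+|s-s_*|}\to0$, and $X=\De+\rho\Psi$ satisfies
\begin{equation}
\label{drift}
\dot X\le-r_*s_*+\zeta+\rho\ka(H-1)^++\rho\be\Psi,\qquad \zeta\ge0,\quad\av\zeta\to0 .
\end{equation}
\end{prop}

\begin{proof}
Since $\De\le1$, both $\av{|\De-s_*|}$ and $\av{x_{DS}}$ tend to zero. By \eqref{eqR}, the function $Z=R-s_*^2$ satisfies
\[
Z=s_*(s-s_*)+\xi_1,\qquad \dot Z=-Z/s_*+\xi_2,\qquad \av{|\xi_1|+|\xi_2|}\to0 .
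\]
Averaging the derivative of $|Z|$ gives $\av{|Z|}\le s_*\av{|\xi_2|}$. Hence $\av{|s-s_*|}\to0$.

Put $\sigma=b-\rho(B-b)$. Eliminating $v$ from \eqref{rates} gives $\al=\rho(\be-\al)+\sigma y+O(x_{DI})$. By \eqref{eqPsi} and \eqref{eqDe},
\[
\dot X\le(1+\sigma y)\De-(1-\ka)+\rho\ka H+\rho\be\Psi+O(x_{DI}).
\]
By \eqref{defr}, $(1+\sigma y_*)s_*-(1-\ka)+\rho\ka=-r_*s_*$. So \eqref{drift} holds with $\zeta$ a constant multiple of $|\De-s_*|+|s-s_*|+x_{DI}$.
\end{proof}

\begin{prop}
\label{proplower}
Under \eqref{burst}, every sequence of solutions with $\la\to\infty$ and $\Pi>0$ satisfies
\[
\liminf\frac{\Loss}{\ep^2}\ge s_*\gamma,\qquad \gamma=\Big(\frac{\ka r_*}{2}\Big)^{2/3}.
\]
\end{prop}

\begin{proof}
We may assume $\Loss=O(\ep^2)$. Fix a small $\eta>0$ and a large $L$. Constants $C$ will not depend on $\la,\eta,L$. Put
\[
\ell=L\ep,\qquad K=\la^{2/3}/\log\la,
\]
so that $K\ep^2\to0$, $K/\la=o(\ep)$ and $\la^{-1}\log K\sim\frac23\ep^3$.

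{\it Step 1: good blocks.} Cut the time axis into blocks of length $\ell$. Call a block good if $s\ge s_*-\eta$ and $\De\le s_*+\eta$ throughout it, and let $\mathcal G$ be the union of the good blocks. Since $\dot s\le1$ and $\dot\De\ge-1$, we have $|s-s_*|+|\De-s_*|\ge\eta-2\ell$ on any block that follows a bad one. By Proposition \ref{propdrift}, $\av{\1_{\mathcal G}}\to1$.

From $\dot x_{DS}\ge-\al+\la x_{US}\1_{H>1}-\la x_{DS}$ we obtain
\[
\av{s\1_{H>1}}\le2\av{x_{DS}}+O(\la^{-1})=O(\ep^2),
\]
so $\av{\1_{\mathcal G}\1_{H>1}}=O(\ep^2)$. Define $\zeta_1=\zeta+\rho\ka K(\1_{H>1}+\be/\la)$. Then
\begin{equation}
\label{zeta1}
\av{\zeta_1\1_{\mathcal G}}\to0,\qquad \dot X\le-r_*s_*+\zeta_1\ \text{ wherever }H\le K .
\end{equation}

Fix a good block $J$. Let $E_1,\dots,E_n$ be those components of $\{t\in J:H>1\}$ on which $H$ somewhere exceeds $K$. They are finite in number, by uniform continuity. The rest of $J$ consists of at most $n+1$ intervals $I$, on which $H\le K$.

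{\it Step 2: the cost of the excursions.} Each $E_i$, except possibly the first, starts with $H=1$. By \eqref{eqPsi} it satisfies $\la|E_i|+\int_{E_i}\al\ge\log K$. Hence
\[
\la\sum_i|E_i|\ge(n-1)\log K-\int_J\al .
\]
On $E_i$ we have $\dot x_{US}\le1-\la x_{US}$, so $\int_{E_i}x_{US}\le(1+|E_i|)/\la$. Therefore
\[
\int_Jx_{DS}\ge(s_*-2\eta)\sum_i|E_i|+\Big(\eta-\frac1\la\Big)\sum_i|E_i|-\frac n\la .
\]
Inserting the previous bound in the first term gives, for large $\la$,
\begin{equation}
\label{costE}
\ka\int_Jx_{DS}\ge s_*(1-C\eta)\frac{2\ka}{3}\ep^3(n-1)+\frac{\ka\eta}{2}\sum_i|E_i|-\frac1\la\Big(1+\int_J\al\Big).
\end{equation}
For $n=0$ this is trivial.

{\it Step 3: the cost of the gaps.} For $I$ with endpoints $t_0\le t_1$, let $\chi(t)=(t-t_0)(t_1-t)/2$ and $\theta=r_*s_*$. Then $0\le\chi\le\ell^2/8$ and $\int_I\chi=\int_I\dot\chi^2=|I|^3/12$. Integrating by parts and using \eqref{zeta1},
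\[
\int_I(X-s_*)^2\ge2\theta\int_I(X-s_*)\dot\chi-\theta^2\int_I\dot\chi^2\ge\frac{\theta^2|I|^3}{12}-\frac{\theta\ell^2}{4}\int_I\zeta_1 .
\]
On $I$ we have $|X-\De|\le\rho\ka K/\la=o(\ep)$, so $(\De-s_*)^2\ge(1-\eta)(X-s_*)^2-o(\ep^2)$. As $\De\le s_*+\eta$,
\begin{equation}
\label{costI}
\int_J\frac{(\De-s_*)^2}{\De}\ge s_*(1-C\eta)\sum_I\frac{r_*^2|I|^3}{12}-C\ell^2\int_J\zeta_1-o(\ep^2)\ell .
\end{equation}

{\it Step 4: summation.} For every $t\ge0$,
\begin{equation}
\label{eoq}
\frac{r_*^2t^3}{12}+\frac{2\ka}{3}\ep^3\ge\gamma\ep^2t,
\end{equation}
with equality at $t=(4\ka/r_*^2)^{1/3}\ep$. Add \eqref{costE} and \eqref{costI}, and apply \eqref{eoq} to each $t=|I|$. We have $\sum|I|=\ell-\sum|E_i|$, and the resulting coefficient of $\sum|E_i|$ is positive for large $\la$. Thus
\begin{multline*}
\int_J\Big(\frac{(\De-s_*)^2}{\De}+\ka x_{DS}\Big)\ge s_*(1-C\eta)\Big(\gamma-\frac{4\ka}{3L}\Big)\ep^2\ell\\
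-C\ell^2\int_J\zeta_1-o(\ep^2)\ell-\frac1\la\Big(1+\int_J\al\Big),
\end{multline*}
uniformly in the good block $J$. Average over time and divide by $\ep^2$. The last three terms vanish in the limit, by \eqref{zeta1} and because $\la\ep^3=\log\la\to\infty$. Letting $\eta\to0$ and $L\to\infty$ completes the proof.
\end{proof}

\section{Solutions to the herder's problem}
\label{secmain}

We can now compare the two values, under the standing assumptions \eqref{standing}. We begin with equal recovery rates.

\begin{theorem}
\label{th1}
(1) If $\de=0$, then
\[
\limsup_{\la\to\infty}V_\la\le2\liminf_{\la\to\infty}\Vst .
\]

(2) For every $\eta\in(0,1)$ there are parameters with $\de=0$ and without contagion such that
\[
\liminf_{\la\to\infty}V_\la>(2-\eta)\limsup_{\la\to\infty}\Vst>0 .
\]
\end{theorem}

\begin{proof}
(1) We may assume $\limsup V_\la>0$. Take a sequence of solutions with $\la\to\infty$ and $\Pi\to\limsup V_\la$, along which $\av y,\av v,\av{x_{US}}$ converge to $\bar y,\bar v,\bar x$. Put $\bar s=1-\bar y\ge\bar x$ and $\bar\al=a\bar v+b\bar y$. Proposition \ref{propav} and Jensen's inequality give $\bar y<1$ and
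\begin{equation}
\label{limit}
\bar v\ge E(\bar y),\qquad b\bar s+(B-b)\bar x\le1,\qquad 1+\bar\al\ge\frac{1-\ka}{(1-\ka)\bar s+\ka\bar x}\ge\frac{1-\ka}{\bar s}.
\end{equation}
We split $(\bar y,\bar v)$ into two parts, each of which is matched by a stationary solution.

Let $y_1$ be the largest tolerated point of $[0,\bar y]$. It exists, since $0$ is tolerated and condition \eqref{tol} is closed. Put
\[
v_1=E(y_1),\qquad \al_1=av_1+by_1,\qquad y_2=\bar y-y_1,\qquad v_2=\bar v-v_1\ge0 .
\]
We claim that
\begin{equation}
\label{split}
av_2+by_2=\bar\al-\al_1\ge h(y_2).
\end{equation}
This is clear if $y_2=0$. Otherwise \eqref{tol} is an equality at $y_1$, that is,
\[
1+\al_1=(1-\ka)(1+Av_1+By_1).
\]
If $v_1>0$, this says that $1+\al_1=(1-\ka)/(1-y_1)$. In particular $1-\ka\ge1-y_1$, and by \eqref{limit}
\[
\bar\al-\al_1\ge\frac{(1-\ka)y_2}{(1-\bar y)(1-y_1)}\ge\frac{y_2}{1-\bar y}\ge h(y_2).
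\]
If $v_1=0$, it says that $(1-\ka)(B-b)y_1=\ka(1+by_1)$. By the second inequality in \eqref{limit},
\[
\bar s+\frac{\ka\bar x}{1-\ka}\le\bar s+\frac{y_1(1-b\bar s)}{1+by_1}=\frac{1-y_2}{1+by_1}.
\]
The third one then gives
\[
1+\bar\al\ge\frac{1+by_1}{1-y_2}\ge1+h(y_2)+\al_1 .
\]
This proves \eqref{split}. By Proposition \ref{propstat}, each of $y_1-kv_1$ and $y_2-kv_2$ is at most $\liminf\Vst$. Their sum is $\limsup V_\la$.

(2) Let all contagion rates vanish, and take $A=1$ and $k=a(1-\sqrt\ka)^2$, so that $\sqrt c=1-\sqrt\ka$. Then $s_*<1$, $v_0(y_*)>0$ and
\[
r(y_*)=\frac{\sqrt{1-\ka}}{1-\sqrt\ka}-1-\frac{\rho\ka}{s_*},
\]
which is positive for small $a$. By Proposition \ref{propper},
\[
\liminf V_\la\ge V_*=(1-\sqrt c)^2+2\sqrt c\,\big(1-\sqrt{1-\ka}\big)\ge(2-\sqrt\ka)\ka .
\]
By Proposition \ref{propnocont}, $\limsup\Vst\le\ka/(1-a)$, and this upper limit is positive by (1). Choose $\ka$ small and then $a$ small.
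\end{proof}

In the example of part (2) the owners do not interact at all. The gain therefore comes from the timing of the attack, and not from coordination among the owners.

\begin{theorem}
\label{th2}
Let $\de=0$.

(1) If $B-b<4\ka$, then
\[
\lim_{\la\to\infty}V_\la=\max_{0\le y<1}\Big[y-k\max\big(0,v_U(y),v_\ka(y)\big)\Big].
\]

(2) If $s_*<1$, $v_0(y_*)>0$ and $r_*=r(y_*)>0$, with the notation \eqref{defstar}, then $\limsup\Vst<V_*$ and
\[
V_\la=V_*-(Ms_*+o(1))\Big(\frac{\ka r_*\log\la}{2\la}\Big)^{2/3}.
\]
This value is achieved, up to the $o(1)$ term, by periodic solutions with pure controls and period $\big(4\ka\log\la/(r_*^2\la)\big)^{1/3}$.
\end{theorem}

\begin{proof}
(1) The upper bound follows from \eqref{limit}, whose last part says that $\bar v\ge v_\ka(\bar y)$. For the lower bound fix $y\in(0,1)$. Since $(B-b)y(1-y)<\ka$, we have $v_0(y)>0$.

If $r(y)>0$, then $v_\ka(y)>v_U(y)>0$ by \eqref{defr}, and Proposition \ref{propper} applies. If $r(y)\le0$, then $v_\ka(y)\le v_U(y)\le v_0(y)$. If also $v_U(y)\ge0$, the inequality $v_U(y)\le v_0(y)$ is exactly \eqref{tol}, and Proposition \ref{propstat} applies. If $v_U(y)<0$, replace $y$ by the larger point $1-1/B$. There $v_U=0<v_0$, so the previous case gives the profit $1-1/B>y$.

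(2) By \eqref{loss} and Proposition \ref{proplower}, $V_\la\le V_*-(Ms_*\gamma-o(1))\ep^2$. Conversely, apply Proposition \ref{propper} with $\hat y=y_*$ and $p=(4\ka/r_*^2)^{1/3}$. The profit tends to $V_*>0$, so \eqref{loss} applies. By \eqref{fine} and the equality case of \eqref{eoq},
\[
\Loss\sim s_*\Big(\frac{r_*^2p^2}{12}+\frac{2\ka}{3p}\Big)\ep^2=s_*\gamma\ep^2,\qquad \av{e/\De_D}=O(\la^{-1})=o(\ep^2).
\]
This proves the expansion.

Suppose that the profits of some stationary solutions tend to $V_*$. Then $\Loss\to0$ by \eqref{loss}, and $x_{US}\to s_*$ by Proposition \ref{propdrift}. By \eqref{flux}, eventually $\psi\le0$, so $H\le1$ and $\be\Psi\to0$. Now \eqref{drift} reads $0\le-r_*s_*+o(1)$, a contradiction.
\end{proof}

The examples in Theorem \ref{th1}(2) satisfy the conditions of Theorem \ref{th2}(2), and so do all nearby parameters with $\de=0$. In this range $V_\la$ tends to its limit from below: the herder does better when the owners react very quickly.

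Finally, the equality of the recovery rates cannot be dropped from Theorem \ref{th1}, even at the price of a larger constant.

\begin{theorem}
\label{th3}
For every $\de\in(0,1/4)$ there is a nonempty open set of the other parameters, satisfying \eqref{standing}, at each point of which
\[
\Vst=0\qquad\text{and}\qquad V_\la>1-4\de
\]
for all large $\la$. A profit above $1-4\de$ is earned by a periodic solution with pure controls.
\end{theorem}

\begin{proof}
By Proposition \ref{propzero}, $\Vst=0$ near the parameters \eqref{example}. At these parameters take $\hat y=1-\de$, so that $\de\hat s=\ka$. Then $v_0(\hat y)=\de/(1-a)>0$, and by \eqref{Gineq}
\[
r(\hat y)=G(1/\de)-\frac{\de}{1-a}>0,\qquad v_\ka(\hat y)=\frac{G(1/\de)-\de}{a}=2\de .
\]
Thus $\hat y-kv_\ka(\hat y)=1-3\de$. After a slight increase of $\hat y$, all hypotheses of Proposition \ref{propper} hold and $\hat y-kv_\ka(\hat y)>1-4\de$. These strict inequalities persist under small changes of the parameters. Every neighborhood of \eqref{example} contains a nonempty open set on which \eqref{standing} holds.
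\end{proof}

In this example the infected owners forgo the faster recovery because they expect to be reinfected soon, and contagion from their computers does almost all of the herder's work. A constant attack strong enough to maintain this expectation drives the susceptible owners to protect themselves, and overcoming their protection costs more than the botnet earns. Bursts supply the missing risk while these owners remain unprotected almost all the time.

\section{Discussion}

For the herder's profit under fast execution, the stationary theory is accurate up to a factor $2$ when the recovery rates agree, and this cannot be improved. When they differ, it may miss almost the entire profit.

The upper bounds hold for every solution. They therefore also apply if, as in the dynamic consistency problem of \cite{KB}, the attack is required to be a best reply to the owners' control. The lower bounds use commitment: we do not claim that the periodic attack is such a best reply. In the presence of contagion they also use the selection of an equilibrium favorable to the herder, and Theorem \ref{th3} says nothing about the other equilibria under the same schedule. The bursts have height of order $\la\ep$, so a cap on the effort, or a strictly convex cost, would lead to a different problem.

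Three questions remain open. We have not found $\lim V_\la$ for $\de=0$ and $B-b\ge4\ka$ outside the range of Theorem \ref{th2}(2), although Theorem \ref{th1} determines it within a factor $2$. We do not know whether that factor is valid for every finite $\la$. Lastly, our example with $\de>0$ uses contagion rates that depend on the protection of the transmitting computer. Does a bounded ratio survive under the other simplifying assumption of \cite{KB}, namely $\be_{DU}=\be_{UU}$ and $\be_{DD}=\be_{UD}$?

\end{document}
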